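# Lower bounds for neural network projected schemes with trained biases for one dimensional Fokker–Planck equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best possible consistency order of the neural projected scheme of Zuo, Zhao, Liu, Osher and Li for one dimensional Fokker–Planck equations with polynomial potentials. The reference measure is Gaussian, time is continuous, and the map is a two-layer ReLU network with an affine term, $N$ trained biases and an invertible metric. Suppose that the exact Lagrangian map has nondegenerate curvature in its tails. We prove that if the Wasserstein error $\varepsilon$ is smaller than $N^{-3/2}$ by a power of $\log N$, then the truncation error is at least $cN^{-3}/\varepsilon$. When the inflection points of the map are simple, the whole trade-off is attained up to logarithms, so the optimal consistency order is $3/2$. For a class of uniformly convex potentials, the best equilibrium of the scheme also has order exactly $3/2$, while freezing the biases gives order $2$.

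## 1. Introduction

A Wasserstein gradient flow can be simulated by evolving a map that pushes a reference measure forward to the solution. Neural projected schemes restrict this map to a family of networks and move the parameters by a natural gradient [2]. Their attraction is that the approximation space adapts to the solution.

Zuo, Zhao, Liu, Osher and Li [1] analyze such a scheme for two-layer ReLU networks in one dimension, where the biases form a moving mesh. They report second-order consistency when weights and biases are both trained, including for heat and Fokker–Planck equations, and first order when only one family is trained. Their estimate [1, §4.3] bounds the distance from a smooth velocity field to the tangent space of the network. With diffusion, however, the scheme differentiates the entropy of a discontinuous density, and its velocity is not the projection of the exact velocity. This leaves a question: *How well can a network with trained biases reproduce both the solution and its velocity, if its parameters are chosen in the best possible way?*

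We answer this for polynomial potentials, a Gaussian reference, and networks with an affine term and an invertible metric. Let $\varepsilon$ be the Wasserstein error and $\eta$ the error in the velocity. Under a condition (A) on the curvature of the exact map in its tails, Theorem 4.1 shows that for large $N$, every network with at most $N$ neurons satisfies
$$\varepsilon\le N^{-3/2}(\log N)^{-A}\quad\Longrightarrow\quad \varepsilon\,\eta\ge cN^{-3}.$$
Thus second-order accuracy of the map allows at best a first-order truncation error. If the inflection points are simple, Theorem 4.3 attains every pair $(\varepsilon,\eta)=(N^{-\alpha},N^{\alpha-3})$ with $3/2\le\alpha\le2$, up to logarithms.

The inequality also limits the computed solution. Consider the quartic and sixth order potentials tested in [1]. Every solution of the scheme that exists up to a time $\tau\in[\log^2N,N^{3/2}]$ incurs an error of at least $\tau^{1/3}N^{-2}$, up to logarithms, whatever its initialization (Corollary 4.6). For $V=x^2/2+x^4/4$, the best equilibrium has order $3/2$, whereas the scheme with suitably frozen biases has long-time order $2$ (Theorem 4.7).

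The scheme is a moving finite element method in the sense of Miller and Miller [3]. Approximate equidistribution laws for that method appear in [4]. Its steady states were related to energy-optimal free-knot approximation by Jimack [5] and Xu [6]. Optimality conditions of the same kind arise in the shallow Ritz method [7]. For fixed knots, Jiang, Chewi and Pooladian [8] prove upper bounds for variational inference with piecewise linear maps of a Gaussian.

The exponent $3/2$ has its closest precedent in quantization. Optimal quantizers satisfy Lloyd's conditions [9], which extend to Bregman divergences [10], and their point density is proportional to the cube root of the source density. Graf, Luschgy and Pagès [11] showed that quantizers optimized in one norm can lose their rate in another. Pagès and Sagna [12] showed that optimal quadratic quantizers of a Gaussian have radius asymptotic to $\sqrt{6\log N}$, beyond which the mass is $N^{-3+o(1)}$.

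Those quantization results concern optimal or asymptotically optimal configurations. Our lower bound applies to every network, with no assumption on stationarity, mesh regularity or the signs of the weights. We show that the slopes of any network satisfy Lloyd's conditions exactly, for a flux built from its own velocity. We then prove a form of the cube-root law that is stable under $L^2$ perturbations of that velocity.

Section 2 reviews the Lagrangian formulation. Section 3 defines the scheme and derives the flux identity. Section 4 contains the lower bound, the matching construction and the long-time results. Section 5 verifies the assumptions in examples.

## 2. Review of Fokker–Planck equations in Lagrangian coordinates

### 2.1. The Lagrangian velocity

Let $V$ be a polynomial, possibly zero, and consider
$$\partial_t\rho=\partial_x(\rho V')+\partial_{xx}\rho .\tag{2.1}$$
Let $p$ be the standard Gaussian density. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(p)$. For increasing maps, $W_2(f_\#p,T_\#p)=\|f-T\|$.

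Up to a constant, the free energy of $T_\#p$ is
$$E(T)=\int\big(V(T)-\log T'\big)\,p\,dz .$$
Set $q=1/T'$ and $k=T''/T'$. For $\rho=T_\#p$, equation (2.1) becomes $\partial_tT=v$, where
$$v=-V'(T)-\frac{(pq)'}{p}.\tag{2.2}$$

### 2.2. Assumptions and notation

We fix a map $T\in C^4(\mathbb R)$ with $T'>0$, which represents the solution at one instant.

**(A)** There are $K,z_0\ge2$ such that, for $|z|\ge z_0$, both $T'$ and $|T''|$ lie between $|z|^{-K}$ and $|z|^K$, and
$$|T''|\le KT',\qquad |T'''|+|T''''|\le K|T''|.$$

**(B)** All zeros of $T''$ are simple.

Throughout, $N$ is large and $L=\log N$. The constants $c,C>0$, including the exponents in $L^C$ and the constants implicit in $\lesssim$ and $\asymp$, depend only on $V$ and $T$. Some proofs use an auxiliary large exponent $B$. Until $B$ has been fixed, these constants do not depend on it.

Under (A), $k$ is bounded, and $v,v',v''$ have polynomial growth. Under (A) and (B), $k$ has finitely many zeros. Near them $|k|$ is comparable to the distance to the zero, and elsewhere $|k'|\lesssim|k|$. Write $\kappa_J=\max_J|k|$. Every sufficiently short interval $J\subset[-5\sqrt L,5\sqrt L]$ then satisfies
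$$\kappa_J\ge L^{-C}|J|,\qquad |k|\gtrsim\kappa_J\ \text{ on a subinterval of length }|J|/4 .\tag{2.3}$$

## 3. Neural projected gradient flows and their flux identity

### 3.1. The scheme

Let $\sigma(z)=\max\{z,0\}$ and
$$f_\theta(z)=c_0+c_1z+\sum_{i=1}^na_i\sigma(z-b_i),\qquad n\le N .\tag{3.1}$$
This is the network of [1, §4.1] with an affine term added. Without that term, the pushforward has an atom and infinite entropy. Adding an affine term to the two-sided network of [1, §5.1] gives the same class.

The biases divide $\mathbb R$ into *cells* $I_i=(b_i,b_{i+1})$, where $b_0=-\infty$ and $b_{n+1}=\infty$. Let $s_i$ be the slope on $I_i$. We call $\theta$ *regular* if $b_1<\dots<b_n$, all $a_i\neq0$ and all $s_i>0$. Up to relabeling, this is the standing assumption of [1] that $f_\theta$ is increasing and that
$$G_{\mathrm W}(\theta)_{ij}=\langle\partial_{\theta_i}f_\theta,\partial_{\theta_j}f_\theta\rangle$$
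is positive definite. The tangent space then consists of all functions that are affine on each cell, with jumps allowed.

The scheme and its velocity are
$$\dot\theta=-G_{\mathrm W}(\theta)^{-1}\nabla_\theta E(f_\theta),\qquad w_\theta=\dot\theta\cdot\nabla_\theta f_\theta .\tag{3.2}$$
Along solutions, $\frac d{dt}E(f_\theta)=-\|w_\theta\|^2$. We write $\rho_\theta=(f_\theta)_\#p$ and usually drop the subscript from $f_\theta$ and $w_\theta$.

**Definition 3.1 (Errors).** The *Wasserstein error* and the *truncation error* of $\theta$ are
$$\varepsilon=\|f-T\|,\qquad \eta=\|w-v\|.$$

Consistency of order $\alpha$ requires networks for which both are $O(N^{-\alpha})$.

### 3.2. The flux identity

**Proposition 3.2 (Lloyd conditions for an arbitrary network).** *Let $\theta$ be regular, and set $\hat q_i=\log(s_i/s_{i-1})/(s_i-s_{i-1})$. For each tangent vector $\varphi$, with cellwise derivative $\varphi'$ and jumps $[\varphi]_i=\varphi(b_i+)-\varphi(b_i-)$,*
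$$\langle w+V'(f),\varphi\rangle=\int\frac{\varphi'}{f'}\,p+\sum_i\hat q_i\,p(b_i)[\varphi]_i .\tag{3.3}$$
*Consequently the flux $u(z)=p(z)^{-1}\int_z^\infty(w+V'(f))\,p$ satisfies, at every bias and on every bounded cell,*
$$u(b_i)=\hat q_i,\qquad \frac{\int_{I_i}up}{\int_{I_i}p}=\frac1{s_i}.\tag{3.4}$$

*Proof.* Equation (3.2) says that $\langle w,\partial_{\theta_j}f\rangle=-\partial_{\theta_j}E$. For the parameters $c_0,c_1,a_i$, this is (3.3) with a continuous $\varphi$. For $b_i$ we have
$$\varphi=-a_i\mathbf 1_{z>b_i},\qquad \partial_{b_i}\int p\log f'=-p(b_i)\log\frac{s_i}{s_{i-1}}=\hat q_i\,p(b_i)[\varphi]_i .$$
Linearity gives (3.3). Testing with $\mathbf 1_{z>b_i}$ and with $\sigma(z-b_i)-\sigma(z-b_{i+1})$ gives (3.4). ∎

## 4. Numerical analysis of the projected dynamics

### 4.1. A lower bound on the truncation error

**Theorem 4.1 (Trade-off between the two errors).** *Assume (A). There are $c,A>0$ such that, for all large $N$, every regular network with at most $N$ neurons satisfies $\varepsilon\ge cN^{-2}$ and*
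$$\varepsilon\le N^{-3/2}L^{-A}\quad\Longrightarrow\quad\varepsilon\eta\ge cN^{-3}.$$
*In particular, $\max\{\varepsilon,\eta\}\ge N^{-3/2}L^{-A}$.*

*Proof.* We follow the quantity $pk^2h^3$ from cell to cell, where $h$ is the cell length. It is at least $cN^{-3}$ on some cell near $z_0$, and it is small far out in the tail. We bound its total decrease in terms of $\varepsilon$ and $\eta$.

Suppose $f$ is affine on an interval $J$ where $T''\ne0$. Second differences of $f-T$ with step $|J|/3$ give
$$\int_J(f-T)^2dz\ge c|J|^5\min_J|T''|^2 .\tag{4.1}$$
Summing over the at most $N+1$ pieces of $[z_0,z_0+1]$ and using Jensen's inequality gives $\varepsilon\gtrsim N^{-2}$. We may therefore assume $\varepsilon\le N^{-3/2}$ and $\eta\le N^{-1/2}$.

For a large exponent $B$, put
$$R=\eta+\varepsilon L^{3B},\qquad \ell=L^{-B/6},$$
and define $Y,Z>0$ by
$$p(Y)=R^2L^B,\qquad p(Z)=\varepsilon^2L^B .$$
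Then $Y\asymp Z\asymp\sqrt L$ and $Y\le Z-3/Z$.

*Step 1: the cells are short.* On $W=[z_0,Z+3/Z]$ we have $p\gtrsim\varepsilon^2\ell^{-6}$. If $f$ were affine on a subinterval of $W$ of length $\ell$, then (4.1) would give $\varepsilon^2\ge L^{-C}\varepsilon^2/\ell$. This is false for large $B$.

Hence every cell $I$ that meets $W'=[z_0+1,Z+2/Z]$ has length $h\le\ell$. The functions $p,T',|T''|$ vary by bounded factors over two adjacent such cells, and (4.1) gives
$$p\,|T''|^2h^5\lesssim\varepsilon_I^2:=\int_I(f-T)^2p .\tag{4.2}$$

Each $z\in W'$ has a point within distance $\ell$ on either side where $|f-T|^2\lesssim\ell^5$. Since $f$ is increasing, $|f-T|\le L^C\ell$ on $W'$. Therefore $r=w-v+V'(f)-V'(T)$ satisfies
$$\int_{W'}r^2p\lesssim\eta^2+L^C\varepsilon^2 .\tag{4.3}$$

*Step 2: the flux is close to $q$.* Let $d=u-q$. By (2.2), $(pd)'=-rp$, that is, $d'-zd=-r$. Squaring and integrating by parts gives
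$$y\,p(y)d(y)^2+\int_y^\zeta(d'^2+d^2)\,p=\int_y^\zeta r^2p+\zeta\,p(\zeta)d(\zeta)^2 .\tag{4.4}$$

We choose $\zeta$ as follows. On $[Z,Z+1/Z]$ the map $T$ increases by at least $L^{-C}$. By Step 1, $f$ increases by at least half as much when $B$ is large. So some cell meeting this interval has slope $s\ge L^{-C}$. By (3.4) and the continuity of $u$, this cell contains a point $\zeta$ with $u(\zeta)=1/s$.

Then $\zeta\in W'$, $\zeta>Y$, $|d(\zeta)|\le L^C$ and $p(\zeta)\lesssim\varepsilon^2L^B$. By (4.3), the right side of (4.4) is $O(R^2)$ for $y\ge z_0+1$. Hence
$$\int_{z_0+1}^Y(d'^2+d^2)\,p\lesssim R^2,\qquad |d|\lesssim L^{-B/2}\ \text{ on }[z_0+1,Y].\tag{4.5}$$

*Step 3: one cell.* Let $I=I_i\subset[z_0+1,Y]$ have midpoint $m$ and length $h$. Bars denote $p$-weighted averages over $I$, and $k,k'$ are evaluated at $m$. Since $q'=-kq$ and $p'=-zp$, Taylor expansion gives
$$\bar q=q(m)+\Big(\frac{q''(m)}{24}-\frac{mq'(m)}{12}\Big)h^2+O(L^Ch^3),$$
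and therefore
$$\frac{q(m\mp h/2)}{\bar q}-1=\pm\frac{kh}2+\frac{k^2-k'-mk}{12}h^2+O(L^Ch^3).\tag{4.6}$$

By (4.5), $\bar u\ge\bar q/2$. We also have $|q-\bar q|\lesssim h\bar q$ and
$$\frac u{\bar u}-\frac q{\bar q}=\frac{d-\bar d}{\bar u}-\frac{(q-\bar q)\,\bar d}{\bar u\,\bar q}.$$
Thus replacing $q$ by $u$ on the left of (4.6) causes an error $O(\delta_I)$, where
$$\delta_I=T'(m)\int_I(|d'|+|d|)\lesssim T'\sqrt{h/p}\;R_I,\qquad R_I^2=\int_I(d'^2+d^2)\,p .\tag{4.7}$$

Put $x_j=\log(s_j/s_{j-1})$ and $\chi(x)=x/(1-e^{-x})$. Conditions (3.4) say that
$$u(b_i)/\bar u=\chi(x_i),\qquad u(b_{i+1})/\bar u=\chi(-x_{i+1}).$$
Both ratios are close to $1$ by (4.5) and (4.6). The function $\chi$ is increasing, and $\chi^{-1}(1+y)=2y-\frac23y^2+O(y^3)$ is smooth near $y=0$. It follows that
$$x_i=kh-\frac{k'+mk}6h^2+O(L^Ch^3+\delta_I),$$
$$x_{i+1}=kh+\frac{k'+mk}6h^2+O(L^Ch^3+\delta_I).$$

Let $\omega=(p/k)^{1/3}$, with the real cube root. Then
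$$\omega(m\mp h/2)=\omega(m)\Big(1\pm\frac{m+k'/k}6\,h+O(L^Ch^2)\Big).$$
The first corrections cancel in the products. With $e_I=(pk^2)^{1/3}(m)\,h>0$, we obtain
$$\omega(b_j)\,x_j=e_I+O\big(L^Ce_Ih^2+|\omega|\delta_I\big),\qquad j=i,\ i+1 .\tag{4.8}$$

*Step 4: summation.* Let $I,I'$ be consecutive cells in $[z_0+1,Y]$. We claim that
$$e_I^3-e_{I'}^3\lesssim L^C\varepsilon_I^2+\varepsilon_I(R_I+R_{I'}).\tag{4.9}$$
This is trivial if $e_I\le e_{I'}$. Otherwise $|I'|\lesssim h=|I|$. Apply (4.8) to both cells at their common endpoint, and then use (4.7):
$$e_I^3-e_{I'}^3\le3e_I^2(e_I-e_{I'})\lesssim L^Cpk^2h^5+p|k|h^2\,T'\sqrt{h/p}\,(R_I+R_{I'}).$$
Since $|k|T'=|T''|$, the claim follows from (4.2).

Some cell $I_*$ meeting $[z_0+2,z_0+3]$ has length at least $1/(N+1)$, so $e_{I_*}^3\gtrsim N^{-3}$. On the last cell $I^*$ contained in $[z_0+1,Y]$, we have $p\asymp R^2L^B$. By (4.2),
$$e_{I^*}^3\lesssim ph^3\le L^Cp^{2/5}\varepsilon^{6/5}\lesssim L^{C+2B/5}(\varepsilon/R)^{1/5}\,\varepsilon R\le L^{C-B/5}\varepsilon R .$$

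Now fix $B$ large enough for all the preceding steps. Sum (4.9) from $I_*$ to $I^*$, and use the Cauchy–Schwarz inequality and (4.5). This gives
$$N^{-3}\lesssim\varepsilon R=\varepsilon\eta+\varepsilon^2L^{3B}.$$
With $A=2B$, the last term is $o(N^{-3})$ whenever $\varepsilon\le N^{-3/2}L^{-A}$. ∎

**Remark 4.2.** Let $\Pi$ be the orthogonal projection onto the tangent space. The estimate in [1, §4.3] controls a projection error of the type $\|v-\Pi v\|$. At an exact equilibrium, $v=0$ and this error vanishes. Theorem 4.1 shows that under (A), a network within $O(N^{-2})$ of that equilibrium nevertheless moves with speed $\|w\|\gtrsim N^{-1}$.

### 4.2. Networks that attain the lower bound

**Theorem 4.3 (Sharpness).** *Assume (A) and (B). For all large $N$ and all $\alpha\in[3/2,2]$, there is a regular network with at most $N$ neurons such that*
$$\varepsilon\le L^CN^{-\alpha},\qquad\eta\le L^CN^{\alpha-3}.$$

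*Proof.* We quantize $q$ optimally for a Gaussian weight with a constant added. Put
$$Z=4\sqrt L,\quad W=[-Z,Z],\quad\lambda=L^2/N,\quad\nu=\max\{N^{6\alpha-12},\lambda^3L^B\},\quad\mu=p+\nu .$$
Let $\psi(x)=x-1-\log x$. For an interval $J\subset W$, define
$$D(J)=\min_{s>0}\int_J\psi(sq)\,\mu .$$
The minimum is attained at $s_J=\int_J\mu\big/\int_Jq\mu$.

If $|J|\le1/Z$, then $\mu$ varies by a bounded factor on $J$, and $\psi(s_Jq)\asymp\log^2(s_Jq)$. Since $(\log q)'=-k$, property (2.3) gives
$$D(J)\asymp\mu\,|J|^3\kappa_J^2 .\tag{4.10}$$

*Step 1: the mesh.* Minimize $\sum_I(D(I)+\lambda^3)$ over finite partitions of $W$ into intervals. The penalty bounds the number of pieces, so a minimizer exists by compactness. Call the minimum $M_*$. A uniform partition into $\lceil1/\lambda\rceil$ pieces shows that
$$M_*\lesssim L^{3/2}\lambda^2 .\tag{4.11}$$
In particular, the optimal partition has at most $N$ pieces.

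We bound their lengths by a point-insertion argument, as in [11, 12]. Let $J$ lie in one piece, with $|J|\le1/Z$. Cut that piece at the endpoints of $J$, and divide $J$ into $j$ equal parts. Since $D$ is superadditive, minimality and (4.10) give
$$D(J)\le Cj^{-2}D(J)+(j+1)\lambda^3 .$$
A large fixed $j$ yields $D(J)\lesssim\lambda^3$.

If $|J|=1/Z$, however, then $D(J)\ge L^{-C}\nu\ge L^{B-C}\lambda^3$. Fix $B$ large enough to exclude this. Every piece then has length $h<1/Z$, and
$$\mu h^3\kappa_I^2\lesssim\lambda^3 .\tag{4.12}$$

Let $f$ be continuous with slope $s_I$ on each piece, and extend it affinely outside $W$. Normalize it so that $f=T$ at the knot nearest to $0$. Adjacent slopes differ, since otherwise merging two pieces would save $\lambda^3$. So $f$ is a regular network.

Moving one knot with the slopes held fixed gives $\psi(s_{i-1}q(b_i))=\psi(s_iq(b_i))$. This is equivalent to
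$$q(b_i)=\hat q_i .\tag{4.13}$$

*Step 2: the Wasserstein error.* Let $g=f-T$. On each piece,
$$|g'|\le L^Ch\kappa_I,\qquad \int_Ig'q\mu=0.$$
The logarithmic derivative of $q\mu$ is $O(Z)$, so $|\int_Ig'|\le L^Ch^3\kappa_I$.

By (4.12), $h^2\kappa_I\lesssim\lambda^2\mu^{-2/3}|k|^{-1/3}$ pointwise on $I$. Also $\int_W|k|^{-2/3}\le L^C$, and $\mu$ decreases with $|z|$. Summing outward from the normalizing knot gives
$$|g|\le L^C\lambda^2\mu^{-2/3}|k|^{-1/3}\quad\text{on }W.$$

We have $|f|\le L^C(1+|z|)$ and $p(Z)\le N^{-8}$, so the complement of $W$ contributes at most $L^CN^{-8}$ to the squared norms below. Since $p\mu^{-4/3}\le\nu^{-1/3}$,
$$\varepsilon^2+\|V'(f)-V'(T)\|^2\le L^C\lambda^4\nu^{-1/3}.\tag{4.14}$$

*Step 3: the truncation error.* Integrate (2.2) against a tangent vector $\varphi$ and subtract the result from (3.3). The jump terms cancel by (4.13), leaving a sum over cells:
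$$\langle w-v+V'(f)-V'(T),\varphi\rangle=\sum_I\gamma_I\,\varphi'|_I,\qquad\gamma_I=\int_I(s_I^{-1}-q)\,p .\tag{4.15}$$

On a bounded cell, $\int_I(s_I^{-1}-q)\mu=0$ and $|(p/\mu)'|\le Zp\nu/\mu^2$. Hence $|\gamma_I|\le L^Ch^3\kappa_I\,p\nu/\mu$. Moreover $|\varphi'|^2\lesssim(ph^3)^{-1}\int_I\varphi^2p$. By (4.12), the cell contributes to the squared norm of the functional (4.15) at most
$$L^Ch^3\kappa_I^2\,\frac{p\nu^2}{\mu^2}\le L^Ch\,\lambda^2\nu^2\mu^{-5/3}\le L^Ch\,\lambda^2\nu^{1/3}.$$
On an unbounded cell with endpoint $b$, we have $|\gamma_I|\le L^Cp(b)$ and $|\varphi'|^2\le L^Cp(b)^{-1}\int_I\varphi^2p$. Its contribution is at most $L^CN^{-8}$.

It remains to bound
$$\|v-\Pi v\|^2\le L^C\int_Wph^4\,dz+L^CN^{-8},$$
where $h$ is the length of the piece containing $z$. Within distance $\lambda^{3/5}$ of a zero of $k$, we have $\kappa_I\gtrsim h$ and $\mu\gtrsim1$. There (4.12) gives $h\lesssim\lambda^{3/5}$, so this region contributes $O(\lambda^3)$. Elsewhere $ph^4\lesssim\lambda^4\mu^{-1/3}|k|^{-8/3}$, whose integral is at most $C\lambda^3+L^C\lambda^4\nu^{-1/3}$.

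Since $\nu\ge\lambda^3$, we have $\lambda^4\nu^{-1/3}\le\lambda^3\le\lambda^2\nu^{1/3}$. Combining the estimates gives $\eta^2\le L^C\lambda^2\nu^{1/3}$. Finally, $\nu$ equals $N^{6\alpha-12}$ up to a factor $L^C$. Together with (4.14), this proves the theorem. ∎

For comparison, consider the *frozen scheme*. Its biases divide $[-4\sqrt L,4\sqrt L]$ into $N+1$ equal pieces, and only $c_0,c_1,a_i$ follow the natural gradient. The weights are allowed to vanish. Its velocity $w^\circ$ is continuous and piecewise affine, and satisfies (3.3) for continuous $\varphi$. The next proof is the classical elliptic projection argument [13].

**Proposition 4.4 (Frozen biases).** *Under (A), the frozen scheme has a network $f^\circ$ with $\|f^\circ-T\|+\|w^\circ-v\|\le L^CN^{-2}$.*

*Proof.* Define the slopes as above, using the uniform partition and $\mu=p$. The first estimates of Step 2 give $|f^\circ-T|\le L^CN^{-2}$ on $W$. Identity (4.15) holds for continuous $\varphi$ without (4.13), and now $\gamma_I=0$ on bounded cells. The nodal interpolant of $v$ has error at most $L^CN^{-2}$. The tails are estimated as before. ∎

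### 4.3. Long-time error of the projected dynamics

In this subsection $V$ has even degree at least $4$ and positive leading coefficient. Let $\rho_\infty\propto e^{-V}$, and let $T$ be the increasing map with $T_\#p=\rho_\infty$. Then $v=0$, and (A) holds by Proposition 5.1 below. Integrating (2.2) by parts gives
$$H(f):=\mathrm{KL}(f_\#p\,\|\,\rho_\infty)=E(f)-E(T)=\int\big[V(f)-V(T)-V'(T)(f-T)+\psi(f'q)\big]\,p .\tag{4.16}$$

**Theorem 4.5 (Time spent near equilibrium).** *Let $N$ be large and $\delta\le N^{-3/2}L^{-A}$. Let $\theta(t)$ be a regular solution of (3.2) with at most $N$ neurons, on any interval starting at $0$. The measure of $S=\{t:W_2(\rho_{\theta(t)},\rho_\infty)\le\delta\}$ satisfies*
$$|S|\le C\delta^2N^6H(f_{\theta(0)}).\tag{4.17}$$
*If (B) holds, then for every initialization*
$$|S|\le L^C\delta^3N^6 .\tag{4.18}$$

*Proof.* On $S$, Theorem 4.1 gives $\|w\|\ge cN^{-3}/\delta$. Since $H\ge0$ and $\dot H=-\|w\|^2$, we obtain (4.17).

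For (4.18), we may assume $\delta\gtrsim N^{-2}$, since otherwise $S$ is empty. We first show that
$$\|f-T\|\le\delta\quad\Longrightarrow\quad H(f)\le\Lambda(1+\|w\|),\qquad\Lambda=L^C\delta .\tag{4.19}$$
Define $Z$ by $p(Z)=\delta^2L^B$. By (4.1) and (2.3), for a large fixed $B$, all cells meeting $[-Z,Z]$ are shorter than $1/Z$. They satisfy $\sum ph^5\kappa_I^2\le L^C\delta^2$. The Cauchy–Schwarz inequality then gives $\sum ph^3\kappa_I^2\le L^C\delta$.

Let $\tilde f$ interpolate $T$ at the endpoints of these cells, and extend it affinely beyond them. On these cells,
$$|\tilde f-T|\le L^Ch^2\kappa_I,\qquad\psi(\tilde f'q)\lesssim h^2\kappa_I^2 .$$
The tails contribute at most $L^C\delta^2$ to $\|\tilde f-T\|^2$ and to (4.16). Hence $\|\tilde f-T\|+H(\tilde f)\le L^C\delta$.

The difference $\tilde f-f$ is a continuous tangent vector. Since $V''$ is bounded below and $-\log$ is convex, (3.3) gives
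$$H(\tilde f)\ge H(f)-\langle w,\tilde f-f\rangle-C\|\tilde f-f\|^2 .$$
This proves (4.19).

At times in $S$ with $H>2\Lambda$, (4.19) gives $\frac d{dt}H^{-1}\ge(2\Lambda)^{-2}$. Since $H^{-1}$ is nondecreasing, these times have measure at most $2\Lambda$. Apply (4.17) from the first time at which $H\le2\Lambda$, if there is one. We get $|S|\le2\Lambda+C\Lambda\delta^2N^6$, which implies (4.18). ∎

For example, suppose the initial relative entropy is $O(N^{-2})$. For each fixed $M$, (4.17) shows that the scheme spends a total time of only $O(M^2)$ within distance $MN^{-2}$ of equilibrium.

**Corollary 4.6 (Growth of the error).** *Assume (B). Let $\rho(t)$ be a fixed solution of (2.1) with finite initial relative entropy. For large $N$ and $L^2\le\tau\le N^{3/2}$, every regular solution of (3.2) on $[0,\tau]$ with at most $N$ neurons satisfies*
$$\sup_{t\le\tau}W_2(\rho_{\theta(t)},\rho(t))\ge L^{-C}\tau^{1/3}N^{-2}.$$

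*Proof.* The potential is a bounded perturbation of a uniformly convex function. Hence $\rho_\infty$ satisfies the logarithmic Sobolev and Talagrand inequalities, which give
$$W_2^2(\rho(t),\rho_\infty)\le Ce^{-ct}\,\mathrm{KL}(\rho(0)\,\|\,\rho_\infty);$$
see [14]. Take $\delta=L^{-C'}\tau^{1/3}N^{-2}$, with $C'\ge A$ so large that (4.18) gives $|S|<\tau/2$. Some $t\in[\tau/2,\tau]$ lies outside $S$. At that time, $W_2(\rho(t),\rho_\infty)\le\delta/2$ for large $N$. ∎

**Theorem 4.7 (Trained and frozen biases at equilibrium).** *Assume (B) and $V''\ge\beta>0$, and let $N$ be large.*

1. *Every regular equilibrium of (3.2) with at most $N$ neurons has $W_2(\rho_\theta,\rho_\infty)\ge L^{-A}N^{-3/2}$. There is one with $W_2(\rho_\theta,\rho_\infty)\le L^CN^{-3/2}$.*

2. *Every solution of the frozen scheme with positive initial slopes is global, and*
$$W_2(\rho_{\theta(t)},\rho_\infty)\le e^{-\beta t}W_2(\rho_{\theta(0)},\rho_\infty)+L^CN^{-2}.$$

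*Proof.* (1) The lower bound is Theorem 4.1 with $\eta=0$.

For the upper bound, use the notation of the proof of Theorem 4.3 with $\alpha=3/2$, so that $\nu\le L^C\lambda^3$. On regular networks of all widths $n(f)$, consider
$$\Phi(f)=H(f)+\lambda^3(n(f)+1).$$
By (4.14) and (4.16), the network constructed in that proof has $\Phi\le M_*+L^C\lambda^3$.

Conversely, any $f$ divides $W$ into at most $n(f)+1$ pieces $J$. On each piece, use the slope that is optimal for the weight $p$. It lies in the range of $T'$ on $W$, so
$$D(J)\le\int_J\psi(f'q)\,p+L^C\nu|J|.$$
Summing and using (4.16), we find
$$\Phi(f)\ge\tfrac\beta2\|f-T\|^2+M_*-L^C\lambda^3 .$$
A minimizer of $\Phi$ therefore has $\varepsilon^2\le L^C\lambda^3$. By (4.11) it has at most $N$ neurons. It is an equilibrium because regular parameters form an open set.

It remains to show that a minimizer exists. Take a minimizing sequence of constant width whose knots converge in $[-\infty,\infty]$. By (4.16), $\|f\|$ and $\int\psi(f'q)p$ are bounded. So is $\int f'p=\langle z,f\rangle$.

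On cells with nondegenerate limits, the affine pieces converge along a subsequence, with positive limiting slopes. A cell whose Gaussian mass $P$ tends to zero contributes $-P\log s\ge-P\log(C/P)=o(1)$ to the entropy. By Fatou's lemma for the potential term, the limit $f_*$ satisfies $E(f_*)\le\liminf E(f)$, where its derivative is taken piecewise.

The limit could have upward jumps, each absorbing at least two knots. Replace such a jump at $b$ by a ramp of width $h$. This uses two knots and changes $E$ by $-p(b)h\log(1/h)+O(h)$, which is negative for small $h$. Doing so at every jump would give a value of $\Phi$ below its infimum. Hence $f_*$ is continuous. After redundant knots are removed, it is a regular minimizer.

(2) With fixed biases, (4.16) shows that the sublevel sets of $H$ are compact subsets of $\{s_i>0\}$. So solutions are global. For two networks on the fixed mesh, (3.3) gives
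$$\langle w_f^\circ-w_g^\circ,f-g\rangle\le-\beta\|f-g\|^2 .$$
Take $g=f^\circ$ from Proposition 4.4, for which $\|g-T\|+\|w_g^\circ\|\le L^CN^{-2}$. Grönwall's inequality finishes the proof. ∎

## 5. Examples

### 5.1. Polynomial potentials

**Proposition 5.1.** *If $V$ has even degree $n\ge4$ and positive leading coefficient, then its equilibrium map satisfies (A), and $T''(z)<0$ for large positive $z$.*

*Proof.* Write
$$\Gamma_V(x):=-\log\int_x^\infty e^{-V}=V(x)-\log M(x),$$
where
$$M(x)=\int_0^\infty e^{-U(x,y)}dy,\qquad U(x,y)=\sum_{j=1}^nV^{(j)}(x)\frac{y^j}{j!}.$$
For large $x$, all coefficients of $U$ are positive. Hence $|\partial_x^jU|\lesssim x^{-j}U$ and $U(x,y)/2\ge U(x,y/2)$. For $1\le j\le4$ this gives
$$|M^{(j)}|\lesssim x^{-j}\int_0^\infty e^{-U/2}dy\le2x^{-j}M.$$
Also $\log M=O(\log x)$.

If $a$ is the leading coefficient of $V$, it follows that $\xi^{-n}\Gamma_V(\xi x)\to ax^n$ in $C^4_{\rm loc}(0,\infty)$ as $\xi\to\infty$. The same argument applies to $z^2/2$. Since $\Gamma_V(T(z))-\Gamma_{z^2/2}(z)$ is constant, the inverse function theorem gives
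$$\xi^{-2/n}T(\xi z)\to\big(z^2/(2a)\big)^{1/n}\quad\text{in }C^4_{\rm loc}(0,\infty).$$
Evaluating at $z=1$ shows that $T^{(j)}(\xi)$ is asymptotic to a nonzero multiple of $\xi^{2/n-j}$ for $j\le4$. The multiple is negative for $j=2$. Reflection handles the left tail. ∎

### 5.2. Quartic and sixth order potentials

**Proposition 5.2.** *If in addition $V$ is even and $V'''>0$ on $(0,\infty)$, then (B) holds.*

*Proof.* The map $T$ is odd, and $v=0$ reads $k=V'(T)T'-z$. With $X=V''(T)T'^2-1$, we have
$$k'=X+V'(T)T'\,k,\qquad X'=2k+2kX+V'''(T)T'^3 .$$
Regard the coefficient $2k$ of $X$ as a given function. This is then a cooperative linear system for $(k,X)$, with nonnegative forcing on $z\ge0$.

If $k(z_1)=0$ and $X(z_1)\ge0$ at some $z_1\ge0$, then $k\ge0$ on $[z_1,\infty)$. That contradicts Proposition 5.1. So $k'=X<0$ at every nonnegative zero of $k$, and oddness handles the others. ∎

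Translating $V$ only adds a constant to $T$. Theorems 4.1, 4.3 and 4.5 and Corollary 4.6 therefore apply to the equilibria of
$$V=\frac{(x-1)^4}4-\frac{(x-1)^2}2\qquad\text{and}\qquad V=\frac{(x-4)^6}6,$$
which are the two non-quadratic Fokker–Planck examples in [1]. All results, including Theorem 4.7, apply to $V=x^2/2+x^4/4$.

Assumptions (A) and (B) involve only $T$. Theorems 4.1 and 4.3 thus also hold for the heat equation at any of these densities.

## 6. Discussion

Under (A) and (B), the optimal consistency order with trained biases is $3/2$. The biases balance the error in the entropy, which favors cells of length proportional to $p^{-1/3}$. Such cells are too long in the tails for second-order Wasserstein accuracy. A finer tail mesh is possible only at the price of a spurious velocity, and Theorems 4.1 and 4.3 determine this price up to logarithms.

The results do not exclude second-order convergence of the map alone on a fixed time interval. We do not claim that the growth rate $\tau^{1/3}$ is sharp. The analysis uses the affine term and exact expectations, and it does not cover a regularized metric. It would be useful to know whether a penalty on the biases can restore second order uniformly in time while keeping the mesh adaptive.
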